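# Matroid median below factor three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\varepsilon>0$, we give a deterministic $(2.41+\varepsilon)$-approximation for matroid median in finite rational metrics. The matroid is given by an independence oracle, nonnegative opening costs are allowed, and the running time is polynomial in the input length and $1/\varepsilon$. The integrality gap of the natural relaxation is shown to lie between $2$ and $2.41$. For fixed $\varepsilon$ and without opening costs, the same algorithm with different bids gives a $(2+\sqrt5+\varepsilon)$-approximation for ordered matroid median.

## 1 Introduction

An instance of *matroid median* has clients $J$ and candidate facilities $F$ in a finite metric space, opening costs $f_i\ge0$, and a matroid on $F$ of rank $r\ge1$. A solution is a nonempty independent set $S$, with

$$\operatorname{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in J}d(j,S),\qquad d(j,S)=\min_{i\in S}d(i,j).$$

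Write $\mathrm{OPT}$ for the least cost. All numbers are rational, and the matroid is accessed through an independence oracle. Metric $k$-median is the case of a uniform matroid and zero opening costs.

The approximation threshold of metric $k$-median was recently shown to be $1+2/e$ [17]. That algorithm opens a constant number of extra facilities and then removes them by the reduction of Li and Svensson [16]. A matroid can impose many separate budgets, each of which would need its own surplus, and the reduction does not cover this situation. We give an algorithm that never has a surplus. Its guarantee is stated against the natural relaxation (2.1), with assignment variables $x_{ij}$ and opening variables $y_i$.

**Theorem 1.1.** *There is a deterministic algorithm which, given a finite rational matroid median instance and a rational $0<\varepsilon\le1$, returns a nonempty independent set $S$ such that*

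$$\operatorname{cost}(S)\le\sum_i f_iy_i+2.41\sum_{i,j}d(i,j)x_{ij}+\varepsilon\,\mathrm{OPT}$$

*for every feasible solution $(x,y)$ of (2.1). In particular, $\operatorname{cost}(S)\le(2.41+\varepsilon)\mathrm{OPT}$. Its running time is polynomial in the encoding length and $1/\varepsilon$.*

To our knowledge, the best published polynomial-time factor for matroid median is $7.081$ [15]. Factor three is a natural dividing line. If the sum of distances is replaced by their maximum, every smaller factor is NP-hard, already for uniform matroids [11].

**Corollary 1.2.** *The integrality gap of (2.1), over all metrics and matroids, lies between $2$ and $2.41$. For every feasible $(x,y)$ there is a distribution on nonempty independent sets $S$ such that, for all $i$ and $j$,*

$$\mathbb P(i\in S)\le y_i,\qquad \mathbb E\,d(j,S)\le2.41\sum_{i'}d(i',j)x_{i'j}.$$

In *ordered matroid median* there are no opening costs, and rational weights $w_1\ge\dots\ge w_{|J|}\ge0$ are given. The objective is the sum over $\ell$ of $w_\ell$ times the $\ell$th largest connection distance. It includes the maximum objective, so it is NP-hard to approximate below three.

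**Theorem 1.3.** *For every fixed $\varepsilon>0$, ordered matroid median in finite rational metrics has a deterministic polynomial-time $(2+\sqrt5+\varepsilon)$-approximation.*

These results do not determine the approximation thresholds. Under $\mathrm P\ne\mathrm{NP}$, the threshold for matroid median lies between $1+2/e$ and $2.41$. Whether the integrality gap is exactly two remains open here, even for $k$-median.

### 1.1 Historical context and method

Hajiaghayi, Khandekar and Kortsarz [10] treated two facility types with separate budgets by local search. Krishnaswamy et al. [14] introduced the general problem and obtained factor $16$ by LP rounding. Charikar and Li [6] improved this to $9$, Swamy [18] to $8$, and Krishnaswamy, Li and Sandeep [15] to $7.081$. Deng and Zhang [9] gave factor $19.8+\varepsilon$ for the ordered problem.

For a single budget, Archer, Rajagopalan and Shmoys [1] bounded the integrality gap by three, by following the primal-dual algorithm of Jain and Vazirani [13] as the facility price varies. The iterative roundings of Byrka et al. [4] and of [17] achieve much better factors against the LP, but they use extra facilities.

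Our algorithm is an ascending auction, and several of its ingredients are known. Clients make offers at a growing level, and the first facility to be paid for opens, as in the greedy algorithm of Jain et al. [12]. Modified offers in that algorithm have been used for $k$-means [7] and for $k$-median [3]. Raising prices by a fixed increment goes back to assignment auctions [2]. Recording a value when an element enters, and evicting the cheapest element of a circuit, is a device from streaming submodular maximization [5, 8].

The main work is the dual fitting under evictions. An eviction can increase connection distances, which breaks the monotonicity used in [12]. The iterative roundings [4, 17] use an opened facility as a lasting bound on a client's distance. We apply that idea only to the facilities that survive the auction, and certify each dual constraint by averaging over their entry times.

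### 1.2 Proof overview

**Prices that only rise.** The algorithm maintains an independent set and a value for each member. To enter, a facility must outbid the member it would displace. These entry prices never decrease. Hence an inequality saying that a facility was not overbid at some moment remains valid at the final prices.

**A dual solution from the surviving payments.** At level $t$, a client at distance $b$ from the current set offers $(\min\{t,b\}-2d)_+$ to a facility at distance $d$. Its dual variable $\alpha_j$ is its final distance plus its payments to the final members. Payments to evicted facilities are forgotten. It suffices to show that, for each facility $i$, the total excess $\sum_j(\alpha_j-2.41\,d(i,j))_+$ is at most the final price of $i$.

**Averaging snapshots.** The clients with positive excess may have paid at very different times. We group them by their first surviving payment. The facility paid by one group stays open and limits the distances of all later groups, so the groups have decreasing distance scales as seen from $i$. A finite inequality assigns weights to these scales. The weighted average of a client's offers to $i$ then covers its excess.

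**Organization.** Section 2 gives the relaxation and the matroid facts. Section 3 describes the auction and reduces its analysis to one inequality per facility. Section 4 proves the finite inequality, with scalar estimates in Appendix A. Section 5 bounds the excesses, and Section 6 completes the proofs.

## 2 Preliminaries and the entry thresholds

Put $n=|J|\ge1$ and $a_+=\max\{a,0\}$, and set $d(j,\emptyset)=\infty$. Distinct points may be at distance zero. We delete all loops of the matroid, since no integral or fractional solution uses them. Throughout,

$$\eta=0.41,\qquad\rho=2+\eta.$$

Terminating decimals are exact.

### 2.1 The fractional solution

The natural relaxation is

$$\begin{aligned}\text{minimize}\quad&\sum_if_iy_i+\sum_{i,j}d(i,j)x_{ij}\\ \text{subject to}\quad&\sum_ix_{ij}=1&&(j\in J),\\&0\le x_{ij}\le y_i&&(i\in F,\ j\in J),\\&\sum_{i\in A}y_i\le\operatorname{rank}(A)&&(A\subseteq F).\end{aligned}\tag{2.1}$$

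The algorithm does not solve this program. It appears only in the analysis.

### 2.2 Entry thresholds

Fix an increment $\gamma>0$. A *state* is an independent set $T$ with a value $v_o>0$ for each $o\in T$. For $z>0$ let $T_z=\{o\in T:v_o\ge z\}$. The *threshold* of $i\in F$ is

$$\tau_i=\max\{z>0:i\in\operatorname{span}(T_z)\},$$

with $\tau_i=0$ if $i\notin\operatorname{span}(T)$.

An *entry* of $i\notin T$ changes the state as follows. Add $i$ with value $\tau_i+\gamma$. If $T+i$ is dependent, let $C$ be its unique circuit and evict an element of least value in $C-i$. The new set is independent.

**Lemma 2.1.** *An entry increases $\sum_{o\in T}v_o$ by $\gamma$ and decreases no threshold. In every state, every feasible solution of (2.1) satisfies*

$$\sum_iy_i\tau_i\le\sum_{o\in T}v_o.\tag{2.2}$$

*Proof.* If $T+i$ is independent, then $\tau_i=0$ and each $T_z$ can only grow. Otherwise a subset of $T$ spans $i$ exactly when it contains $C-i$. The evicted element therefore has value $\tau_i$. In both cases the total value grows by $\gamma$.

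Consider the case with an eviction. For $z>\tau_i$, the set $T_z$ does not contain the evicted element and can only grow. For $z\le\tau_i$, it contains $C-i$, and exchanging an element of $C-i$ for $i$ preserves its span. Thus no span shrinks and no threshold decreases.

Finally,

$$\sum_iy_i\tau_i=\int_0^\infty\sum_{i\in\operatorname{span}(T_z)}y_i\,dz\le\int_0^\infty|T_z|\,dz=\sum_{o\in T}v_o.\qquad\square$$

## 3 The auction

### 3.1 The procedure

The parameters are the increment $\gamma$, a distance cap $\Lambda>0$, and two continuous nondecreasing functions $\varphi\le\chi$ on $[0,\infty)$ with $\varphi(0)=\chi(0)=0$. For Theorem 1.1 we will take $\varphi(z)=z$ and $\chi(z)=2z$.

In a given state, the *price* of facility $i$ and its *bid at level $t$* are

$$p_i=f_i+\tau_i+\gamma,\qquad B_i(t)=\sum_{j\in J}\Bigl(\varphi\bigl(\min\{t,d(j,T)\}\bigr)-\chi\bigl(d(i,j)\bigr)\Bigr)_+.$$

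Start with $T=\emptyset$ and repeat the following steps.

1. If $B_i(\Lambda)<p_i$ for all $i\in F$, stop and return $T$.
2. Otherwise find the least $t\le\Lambda$ for which some facility $o$ has $B_o(t)\ge p_o$. Perform the entry of one such facility.

Members of $T$ have bid zero because $\varphi\le\chi$, so the chosen facility is outside $T$. An evicted facility may enter again later. The level $t$ is computed afresh in each iteration and may go up or down.

The *snapshot* of an entry is the function $h(j)=\min\{t,d(j,T)\}$, taken just before that entry. The *terminal snapshot* is $\min\{\Lambda,d(j,T)\}$ for the returned set.

**Lemma 3.1.** *Every snapshot $h$ satisfies $|h(j)-h(j')|\le d(j,j')$. For every facility $i$,*

$$\sum_j\bigl(\varphi(h(j))-\chi(d(i,j))\bigr)_+\le p_i\tag{3.1}$$

*holds with the price at the time of the snapshot and with every later price. For the entering facility, equality holds with its price just before entry.*

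*Proof.* A distance function remains $1$-Lipschitz after truncation. Each $B_i$ is continuous and $B_i(0)=0<p_i$, so no bid exceeds its price at the least level in Step 2. For the terminal snapshot use the stopping rule. Prices never decrease, by Lemma 2.1. $\square$

### 3.2 The surviving payments

Fix any state reached by the auction. For $o\in T$, let $h_o$ be the snapshot of its most recent entry, and order the members of $T$ by the times of these entries. If $o$ precedes $o'$, then $o$ was present when $h_{o'}$ was taken. Hence

$$h_{o'}(j)\le d(o,j)\qquad(j\in J).\tag{3.2}$$

Define

$$\pi_{jo}=\bigl(\varphi(h_o(j))-\chi(d(o,j))\bigr)_+,\qquad b_j=\min\{\Lambda,d(j,T)\},\qquad\alpha_j=\varphi(b_j)+\sum_{o\in T}\pi_{jo}.$$

The equality in Lemma 3.1 gives

$$\sum_j\pi_{jo}=f_o+v_o\qquad(o\in T).\tag{3.3}$$

Call $j$ a *payer* if $\pi_{jo}>0$ for some $o\in T$. For a payer, take the earliest such $o$, call $h_o$ the *home snapshot* of $j$, and put

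$$m_j=h_o(j),\qquad\delta_j=d(o,j).$$

For any other client put $m_j=b_j$ and $\delta_j=0$. In the final state, the home snapshot of such a client is the terminal one.

**Lemma 3.2.** *Every client satisfies*

$$\alpha_j\le\varphi(m_j)+\varphi(\delta_j)-\chi(\delta_j)\le\varphi(m_j).\tag{3.4}$$

*The auction stops after at most $n\varphi(\Lambda)/\gamma$ entries.*

*Proof.* For a nonpayer both inequalities are equalities. For a payer, let $e_1=\delta_j,e_2,\dots,e_k$ be its distances to the members it pays, in order. By (3.2), its $l$th payment is at most $\varphi(e_{l-1})-\chi(e_l)$ when $l\ge2$. Also $b_j\le e_k$. Therefore

$$\alpha_j\le\varphi(m_j)+\sum_{l=1}^k\bigl(\varphi(e_l)-\chi(e_l)\bigr).$$

Every summand is nonpositive, which proves (3.4).

By (3.3) and (3.4), $\sum_ov_o\le\sum_j\alpha_j\le n\varphi(\Lambda)$ in every state. Each entry adds $\gamma$ to the left side. $\square$

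From now on $T$, $p_i$, $b_j$, $\alpha_j$, $m_j$ and $\delta_j$ refer to the final state.

**Proposition 3.3.** *Let $\kappa$ be a function on $[0,\infty)$ such that*

$$\sum_j\bigl(\alpha_j-\kappa(d(i,j))\bigr)_+\le p_i\qquad(i\in F).\tag{3.5}$$

*Then every feasible solution of (2.1) satisfies*

$$\sum_{o\in T}f_o+\sum_j\varphi(b_j)\le\sum_if_iy_i+\sum_{i,j}\kappa(d(i,j))x_{ij}+\gamma r.$$

*Proof.* We have $x_{ij}\alpha_j\le x_{ij}\kappa(d(i,j))+y_i(\alpha_j-\kappa(d(i,j)))_+$. Sum over $i$ and $j$, and use (3.5), (2.2) and $\sum_iy_i\le r$. This gives

$$\sum_j\alpha_j\le\sum_{i,j}\kappa(d(i,j))x_{ij}+\sum_if_iy_i+\sum_{o\in T}v_o+\gamma r.$$

By (3.3), the left side equals $\sum_j\varphi(b_j)+\sum_{o\in T}(f_o+v_o)$. The values cancel. $\square$

## 4 A finite inequality for the snapshots

The statement in this section involves only a sequence of numbers. In Section 5, $a_s$ will be the scale of a group of clients and $d$ the distance from one of them to a fixed facility. The function $c_s$ will bound that client's excess, and the left side of (4.1) will account for its offers.

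**Theorem 4.1.** *Let $a_1>a_2>\dots>a_N>a_{N+1}=0$, and put*

$$c_s(d)=a_s-\max\{d,a_{s+1}\}-\eta d.$$

*There are weights $\theta_1,\dots,\theta_N\ge0$ of sum one such that*

$$\theta_s(a_s-d)+\sum_{l<s}\theta_l(a_l-3d)_+\ge c_s(d)\tag{4.1}$$

*whenever $1\le s\le N$, $d\ge0$, $3d\ge2a_{s+1}-a_s$ and $c_s(d)>0$.*

**Lemma 4.2 (Scalar bounds).** *Let $\beta=4/3$, $\Theta\ge0$ and $0<u<1$. Put $z=u^2$ and $W=z/(2\beta(1-u))$. Then*

$$(\Theta+\eta)(1+\beta\Theta)\ge3\Theta,\tag{4.2}$$

$$Wz\ge z-\eta(1-z),\tag{4.3}$$

$$2W+\eta-3z\ge\tfrac14(1-4z)_+.\tag{4.4}$$

These bounds are verified in Appendix A.

*Proof of Theorem 4.1.* We assign the weights in order until one unit has been spent. Before step $s$, let $\Theta=\sum_{l<s}\theta_l<1$. We maintain the invariant

$$\sum_{l<s}\theta_la_l=(\Theta+\beta\Theta^2)\,a_s,\tag{4.5}$$

which holds at $s=1$. All statements are homogeneous, so while treating step $s$ we rescale to $a_s=1$ and write $q=a_{s+1}\in[0,1)$. By (4.5), the earlier terms in (4.1) satisfy

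$$\sum_{l<s}\theta_l(a_l-3d)_+\ge(\Theta+\beta\Theta^2-3\Theta d)_+.\tag{4.6}$$

**A final step.** Suppose that $1+\beta\Theta^2\ge(1+\beta)q$. This happens at $s=N$ at the latest. Set $\theta_s=1-\Theta$ and set all later weights to zero.

Since $c_s(d)\le1-(1+\eta)d$, inequality (4.1) for index $s$ follows from

$$(\Theta+\eta)d+(\Theta+\beta\Theta^2-3\Theta d)_+\ge\Theta.$$

The left side is affine on $[0,d_1]$, where $d_1=(1+\beta\Theta)/3$, and increasing afterwards. The inequality is clear at $d=0$, and at $d_1$ it is (4.2).

Now consider a later index $s'$. We have

$$\sum_{l\le s}\theta_la_l=1+\beta\Theta^2\ge\tfrac73q\ge\tfrac73a_{s'}.$$

Thus the left side of (4.1) for $s'$ is at least $\frac73a_{s'}-3d$. The condition $c_{s'}(d)>0$ implies $a_{s'}>1.41\,d$, so $\frac43a_{s'}\ge1.59\,d$. Therefore

$$\tfrac73a_{s'}-3d\ge a_{s'}-1.41\,d\ge c_{s'}(d).$$

This proves all the remaining inequalities.

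**The weight of an ordinary step.** Suppose instead that $1+\beta\Theta^2<(1+\beta)q$. Then $q>3/7$. Put $z=1-q$ and $u=\sqrt z$. The quadratic

$$g(t)=t+\beta\Theta^2-q(t+\beta t^2)$$

has $g(1)<0$. It is positive just to the right of $\Theta$, because $g(\Theta)=z(\Theta+\beta\Theta^2)$ and $g'(0)=z>0$. Let $\Theta'\in(\Theta,1)$ be a root and set $\theta_s=\theta=\Theta'-\Theta$. The equation $g(\Theta')=0$ is exactly (4.5) for step $s+1$.

We need two lower bounds. First, $q\beta\Theta'^2=z\Theta'+\beta\Theta^2$ gives

$$\Theta'\ge\frac{3z}{4(1-z)}.\tag{4.7}$$

Second, substituting $\Theta=\Theta'-\theta$ in the same equation and using AM–GM gives

$$(2\beta\theta-z)\Theta'=\beta(z\Theta'^2+\theta^2)\ge2\beta u\theta\Theta'.$$

Hence $\theta\ge W$, with $W$ as in Lemma 4.2.

**Verifying an ordinary step.** By (4.6), it suffices to prove that

$$D(d)=\theta(1-d)+\Theta(1-3d)_+-c_s(d)$$

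is nonnegative for the permitted values of $d$. Recall that $q>1/3$, and that $c_s(d)=z-\eta d$ on $[0,q]$. By (4.4) and (4.3),

$$D(1/3)=\tfrac13(2\theta+\eta-3z)\ge0,\qquad D(q)=\theta z-z+\eta(1-z)\ge0.$$

The function $D$ is affine on $[1/3,q]$ and has slope $1+\eta-\theta>0$ beyond $q$. This settles $d\ge1/3$.

For $0\le d\le1/3$ we have

$$D(d)=(1-3d)(\Theta'-z)+d\,(2\theta+\eta-3z).$$

If $z\ge1/4$, both terms are nonnegative by (4.7) and (4.4). If $z<1/4$, we use the hypothesis $3d\ge2q-1=1-2z$. It gives $1-3d\le2z$ and $d\ge1/6$. Moreover, (4.7) gives

$$\Theta'-z\ge-\frac{z(1-4z)}{4(1-z)}\ge-\frac{z(1-4z)}3.$$

Together with (4.4), these bounds yield

$$D(d)\ge(1-4z)\left(\frac1{24}-\frac{2z^2}3\right)\ge0.\qquad\square$$

## 5 Bounding the excess at a facility

We verify (3.5) for two choices of the bid functions. The setup is the same for both.

Fix a facility $i$ and write $d_j=d(i,j)$. Call a client *active* if $\alpha_j>\kappa(d_j)$. If no client is active, (3.5) is immediate. Otherwise group the active clients by home snapshot. Let $G_1,\dots,G_N$ be the nonempty groups in chronological order, and let $h_1,\dots,h_N$ be their snapshots. Thus $h_s(j)=m_j$ for $j\in G_s$. Define the *scales*

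$$a_s=\max_{j\in G_s}(m_j-d_j),\qquad a_{N+1}=0.$$

**Lemma 5.1.** *For $1\le s\le N$,*

$$h_s(j)\ge a_s-d_j\qquad(j\in J),\tag{5.1}$$

$$a_{s'}\le d_j+\delta_j\qquad(j\in G_s,\ s<s'\le N+1).\tag{5.2}$$

*Proof.* Let $j^*$ attain the maximum defining $a_s$. By Lemma 3.1 and the triangle inequality, $h_s(j)\ge m_{j^*}-d_{j^*}-d_j$. This is (5.1).

For (5.2) we may assume $s'\le N$. Then $h_s$ is not the terminal snapshot, so $h_s=h_o$ for some $o\in T$. The facility $o$ is present at all later times. Every $j'\in G_{s'}$ therefore has $m_{j'}\le d(o,j')\le d(o,i)+d_{j'}$. It follows that $a_{s'}\le d(o,i)\le\delta_j+d_j$ for every $j\in G_s$. $\square$

### 5.1 Linear connection costs

**Proposition 5.2.** *If $\varphi(z)=z$ and $\chi(z)=2z$, then (3.5) holds with $\kappa(z)=\rho z$.*

*Proof.* Let $j\in G_s$. By Lemma 3.2 and activity,

$$\rho d_j<\alpha_j\le m_j-\delta_j.\tag{5.3}$$

Together with (5.2) and $\rho\ge2$, this gives

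$$a_{s+1}\le d_j+\delta_j<m_j-(\rho-1)d_j\le a_s.$$

The scales are therefore strictly decreasing. Take the weights supplied by Theorem 4.1.

We check that $d=d_j$ satisfies the hypotheses of (4.1). Put $\Delta=a_s+d_j-m_j\ge0$. By (5.2), $\delta_j\ge(a_{s+1}-d_j)_+$. Substituting in (5.3) gives

$$0<\alpha_j-\rho d_j\le a_s-(1+\eta)d_j-(a_{s+1}-d_j)_+-\Delta=c_s(d_j)-\Delta.\tag{5.4}$$

In particular $c_s(d_j)>0$. Next, $2\delta_j\le m_j$, because a payer's first surviving payment is positive and a nonpayer has $\delta_j=0$. Thus

$$2(a_{s+1}-d_j)\le2\delta_j\le m_j\le a_s+d_j,$$

which is the condition $3d_j\ge2a_{s+1}-a_s$.

Now average the offers of $j$ to $i$. In its home snapshot it offers at least $m_j-2d_j=a_s-d_j-\Delta$. In snapshot $h_l$ it offers at least $(a_l-3d_j)_+$, by (5.1). Using (4.1), $\theta_s\le1$ and (5.4), we obtain

$$\begin{aligned}\sum_{l=1}^N\theta_l\bigl(h_l(j)-2d_j\bigr)_+&\ge\theta_s(a_s-d_j)-\theta_s\Delta+\sum_{l<s}\theta_l(a_l-3d_j)_+\\&\ge c_s(d_j)-\Delta\\&\ge\alpha_j-\rho d_j.\end{aligned}$$

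Sum this over all active clients. By (3.1), the offers in each snapshot total at most $p_i$. Since the weights sum to one, (3.5) follows. $\square$

### 5.2 General increasing connection costs

For a general cost function, the first snapshot alone suffices if distances are scaled by a larger constant.

**Proposition 5.3.** *Let $\psi$ be continuous and nondecreasing with $\psi(0)=0$, and let $\lambda\ge2+\sqrt5$. If $\varphi(z)=\psi(z/\lambda)$ and $\chi=\psi$, then (3.5) holds with $\kappa=\psi$.*

*Proof.* An active client has $\psi(d_j)<\alpha_j\le\psi(m_j/\lambda)$, so $d_j<m_j/\lambda$. Every client has $\delta_j\le m_j/\lambda$, since a payer has $\psi(\delta_j)<\psi(m_j/\lambda)$.

Choose any $j_1\in G_1$ and put $m=m_{j_1}$. Then $a_1\ge m(\lambda-1)/\lambda$, and (5.2) gives $a_s\le2m/\lambda$ for $s>1$. For $j\in G_s$ with $s>1$,

$$m_j+d_j\le\frac{\lambda+1}{\lambda-1}(m_j-d_j)\le\frac{2(\lambda+1)}{\lambda(\lambda-1)}\,m\le\frac{\lambda-1}\lambda\,m\le a_1.$$

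The third inequality is $\lambda^2-4\lambda-1\ge0$. By (5.1), $h_1(j)\ge m_j$. For $j\in G_1$ this holds with equality. Every active client therefore offers at least $\psi(m_j/\lambda)-\psi(d_j)\ge\alpha_j-\psi(d_j)$ to $i$ in snapshot $h_1$. Apply (3.1). $\square$

## 6 Implementation and completion

### 6.1 Rational implementation

In both applications $\varphi$ and $\chi$ are piecewise linear, with polynomially many pieces and rational data. Circuits and thresholds are found with polynomially many oracle calls. Each $B_i$ is piecewise linear in $t$ with polynomially many rational breakpoints. The least level in Step 2 can therefore be computed exactly, by sorting the breakpoints and solving a linear equation.

An iteration depends only on the state. All values are integer multiples of $\gamma$ and are at most $n\varphi(\Lambda)$, so encoding lengths stay polynomially bounded. The payments and the weights $\theta_s$ are never computed. By Lemma 3.2, the running time is polynomial in $n\varphi(\Lambda)/\gamma$ and the encoding length of the instance and parameters.

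### 6.2 The approximation theorem

*Proof of Theorem 1.1.* Let $\mu$ be the least positive number among the $d(i,j)$ and the $f_i$. If there is none, any single facility is optimal. Otherwise try $U=\mu,2\mu,4\mu,\dots$, ending at the first value that is at least the sum of all these numbers. For each $U$, run the auction with

$$\varphi(z)=z,\qquad\chi(z)=2z,\qquad\Lambda=3U,\qquad\gamma=\frac{\varepsilon U}{2r}.$$

Return the cheapest nonempty output. There are polynomially many runs, and each has at most $6nr/\varepsilon$ entries.

Consider the least tried value $U\ge\mathrm{OPT}$. Propositions 3.3 and 5.2 give, for every feasible $(x,y)$,

$$\sum_{o\in T}f_o+\sum_jb_j\le\sum_if_iy_i+\rho\sum_{i,j}d(i,j)x_{ij}+\frac{\varepsilon U}2.\tag{6.1}$$

For an optimal integral solution, the right side is at most $2.91\,U<\Lambda$. Thus every $b_j$ is below the cap. Consequently $T$ is nonempty and the left side of (6.1) is $\operatorname{cost}(T)$.

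If $\mathrm{OPT}>0$, then $\mathrm{OPT}\ge\mu$, so $U\le2\,\mathrm{OPT}$ and (6.1) is the required bound. If $\mathrm{OPT}=0$, then $U=\mu$ and (6.1) gives $\operatorname{cost}(T)\le\mu/2$. This forces $\operatorname{cost}(T)=0$. $\square$

*Proof of Corollary 1.2.* Letting $\varepsilon\to0$ in Theorem 1.1 gives, for every feasible $(x,y)$,

$$\mathrm{OPT}\le\sum_if_iy_i+\rho\sum_jV_j,\qquad V_j=\sum_id(i,j)x_{ij}.\tag{6.2}$$

This proves the upper bound on the gap.

The lower bound is the standard star example. Take $k+1$ leaves at distance one from a hub, with a client at each leaf and a facility of cost zero at every point. Use the uniform matroid of rank $k\ge2$. The integral optimum is two. Opening $1/k$ at the hub and $1-1/k$ at each leaf costs $1+1/k$.

Suppose that the asserted distribution does not exist. Then the convex hull of the vectors $\bigl(\mathbf 1_S,(d(j,S))_j\bigr)$ contains no point coordinatewise at most $\bigl(y,(\rho V_j)_j\bigr)$. Separation gives $f'_i\ge0$ and $\omega_j\ge0$ such that every nonempty independent $S$ satisfies

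$$\sum_{i\in S}f'_i+\sum_j\omega_jd(j,S)>\sum_if'_iy_i+\rho\sum_j\omega_jV_j.$$

These are finitely many strict inequalities, so after perturbing and scaling we may take all $f'_i$ and $\omega_j$ to be positive integers. Use opening costs $f'$ and replace client $j$ by $\omega_j$ co-located copies. The resulting instance contradicts (6.2). $\square$

### 6.3 Ordered objectives

We use the threshold enumeration of Chakrabarty and Swamy [19], and include the details.

*Proof of Theorem 1.3.* Assume $w_1>0$ and put $w_{n+1}=0$. Theorem 1.1 finds a solution with all distances zero if one exists, so assume that none does. For a nonnegative vector $e$, let $\operatorname{Top}_\ell(e)$ be the sum of its $\ell$ largest entries. The ordered cost of $e$ is $\sum_\ell(w_\ell-w_{\ell+1})\operatorname{Top}_\ell(e)$. For every $t\ge0$,

$$\operatorname{Top}_\ell(e)\le\ell t+\sum_j(e_j-t)_+.\tag{6.3}$$

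Let $e^*_1\ge\dots\ge e^*_n$ be the distances of an optimal solution, and let $\mathrm{OPT}$ now denote its ordered cost. Fix a rational $0<\xi\le1$ and a rational $\lambda\ge2+\sqrt5$. Guess $R=e^*_1>0$, which is one of the input distances.

Group the indices $\ell$ into blocks according to $\lfloor\log_{1+\xi}\ell\rfloor$. Form the grid of numbers $R(1+\xi)^{-k}$ for $0\le k\le\lceil\log_{1+\xi}(n/\xi)\rceil$. If $\ell$ lies in a block with first index $\ell_0$, let $t_\ell$ be the least grid value that is at least $e^*_{\ell_0}$. The numbers of blocks and of grid values are $O(\xi^{-1}\log(2n/\xi))$, and $t_\ell$ is nonincreasing. For fixed $\xi$ there are thus polynomially many candidates for $R$ and $(t_\ell)$, and we try them all.

For the correct candidate, $\ell\le(1+\xi)\ell_0$ and $e^*_{\ell_0}\le t_\ell\le(1+\xi)e^*_{\ell_0}+\xi R/n$. Hence

$$\begin{aligned}\ell t_\ell+\sum_j(e^*_j-t_\ell)_+&\le(1+\xi)^2\ell_0e^*_{\ell_0}+\xi R+\operatorname{Top}_{\ell_0}(e^*)-\ell_0e^*_{\ell_0}\\&\le(1+4\xi)\operatorname{Top}_\ell(e^*).\end{aligned}$$

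Define

$$\psi(z)=\sum_\ell(w_\ell-w_{\ell+1})(z-t_\ell)_+,\qquad K=\sum_\ell(w_\ell-w_{\ell+1})\,\ell t_\ell.$$

Then $K+\sum_j\psi(e^*_j)\le(1+4\xi)\mathrm{OPT}$. Also $w_1(z-R)\le\psi(z)\le w_1z$.

Run the auction with the functions of Proposition 5.3, with $\gamma=\xi w_1R/r$ and $\Lambda=\lambda(n+3)R$. For every candidate it makes at most $n(n+3)r/\xi$ entries. For the correct one, Proposition 3.3 applied to the optimal solution gives

$$\sum_j\psi(b_j/\lambda)\le\sum_j\psi(e^*_j)+\xi w_1R\le(n+1)w_1R<\psi(\Lambda/\lambda).$$

So $T$ is nonempty and $b_j=d(j,T)$ for all $j$. Apply (6.3) to the vector $b/\lambda$ and use $w_1R\le\mathrm{OPT}$. The ordered cost of $T$ is at most

$$\lambda\Bigl(K+\sum_j\psi(b_j/\lambda)\Bigr)\le\lambda(1+5\xi)\mathrm{OPT}.$$

Choose $\lambda$ and $\xi$ so that this factor is at most $2+\sqrt5+\varepsilon$, and return the best nonempty output over all candidates. $\square$

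## A Exact certificates for the scalar bounds

We prove Lemma 4.2. Here $z=u^2$ and $W=3u^2/(8(1-u))$.

**Inequality (4.2).** Multiplying the difference of its two sides by $300$ gives $400\Theta^2-436\Theta+123$. The discriminant is $190096-196800<0$, so this quadratic is positive.

**Inequality (4.3).** Multiplying the difference of its two sides by $200(1-u)$ gives

$$75u^4+282u^3-282u^2-82u+82.$$

With $h=u-\frac23>-\frac23$, this polynomial equals

$$\tfrac{10}{27}+\tfrac{62}9h+h^2\bigl(482(1+h)+75h^2\bigr)\ \ge\ \tfrac{10}{27}+\tfrac{62}9h+160h^2.$$

The last quadratic is positive, since $(62/9)^2<49<4\cdot160\cdot\frac{10}{27}$.

**Inequality (4.4).** We first show that its left side is nonnegative. Multiplying that side by $100(1-u)$ gives $300u^3-225u^2-41u+41$. With $h=u-0.58>-0.58$, this equals

$$0.0636+0.76h+h^2(297+300h)\ \ge\ 0.0636+0.76h+123h^2.$$

The last quadratic is positive, since $0.76^2<1<4\cdot123\cdot0.0636$.

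It remains to compare with $(1-4z)/4$. The identity $(1-u)(1+4u^2)=1-u(1-2u)^2$ shows that $1/(1-u)\ge1+4z$. Thus $2W\ge\frac34z+3z^2$, and

$$2W+\eta-3z-\tfrac14(1-4z)\ge3z^2-1.25z+0.16>0,$$

because $1.25^2<4\cdot3\cdot0.16$. This completes the proof of Lemma 4.2. $\square$
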